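\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{bound}{Bound}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\qmf}{\mathfrak{q}}
\let\P\relax
\DeclareMathOperator\P{P}

\begin{document}
\title{On the AND case in Marton's inner bound for broadcast channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Evaluating Marton's sum-rate for a broadcast channel requires the maximum of
$I(U;Y)+I(V;Z)-I(U;V)$ at a fixed input distribution. Gohari, Nair and
Anantharam showed that, if the transition probabilities are positive and this
maximum is not zero, an optimal mapping $X=f(U,V)$ never sends a full row and a
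full column to the same input symbol. We give a short proof of this theorem.
A distribution with such a row and column agrees there with a product measure.
Rescaling the two factors in opposite directions produces a curve along which
the objective is convex, term by term. The proof uses neither stationarity
conditions nor a Hessian. For binary inputs the two ends of the curve have the
values $I(X;Y)$ and $I(X;Z)$, and this leads to a short self-contained proof of
the known bound $\max\{I(X;Y),I(X;Z)\}$ on the objective.
\end{abstract}

\section{Introduction}
In a two-receiver broadcast channel \cite{cov72}, one input $X$ produces two
outputs $Y$ and $Z$ through a transition law $\qmf(y,z|x)$, and each receiver
decodes its own message. Throughout, alphabets are finite and logarithms are
natural. Other notation follows \cite{elk11}. The optimization problem studied
here comes from the following region.

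\begin{bound}[Marton \cite{mar79}]
A rate pair is achievable if, for some $(U,V,W)\to X\to(Y,Z)$,
\begin{align*}
R_1&<I(U,W;Y),\qquad R_2<I(V,W;Z),\\
R_1+R_2&<\min\{I(W;Y),I(W;Z)\}+I(U;Y|W)\\
&\quad+I(V;Z|W)-I(U;V|W).
\end{align*}
\end{bound}

For a joint law $p$ with $(U,V)\to X\to(Y,Z)$ write
$$F(p):=I(U;Y)+I(V;Z)-I(U;V),$$
and let $T(X)$ be the maximum of $F$ over $p(u,v|x)$ at a given $p(x)$. This
maximization has to be carried out for each value of $W$ when the sum-rate is
computed, so one would like to know which mappings $X=f(U,V)$ can be optimal.

\subsection{Necessary conditions}
Gohari and Anantharam \cite{goa09} introduced a perturbation method and used it
to restrict attention to $|\Uc|,|\Vc|\le|\Xc|$ and $X=f(U,V)$. The inequality
below was conjectured for the binary skew-symmetric channel in \cite{naw08},
proved for that channel in \cite{jon09}, and extended to every binary input
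channel in \cite{nwg10}.

\begin{theorem}[\cite{nwg10}]\label{th:bin}
If $(U,V)\to X\to(Y,Z)$ and $|\Xc|=2$, then
\begin{equation}\label{eq:bin}
F(p)\le\max\{I(X;Y),I(X;Z)\}.
\end{equation}
\end{theorem}

The work in \cite{jon09,nwg10} lies in excluding the mappings $X=U\oplus V$
and $X=U\wedge V$. The XOR obstruction was extended to larger alphabets in
\cite{gea14}. The AND obstruction was extended by Gohari, Nair and Anantharam
\cite[Theorem 2]{gna12}, and their result, Theorem~\ref{th:and} below, is our
subject. Later work gave the bound $|\Uc|+|\Vc|\le|\Xc|+1$ \cite{agn19}, which
concerns a concave envelope rather than $T(X)$ at each $p(x)$. Marton's region
has recently been shown to be sub-optimal for some channels \cite{hll26}; that
paper also recounts the role of these restrictions in numerical work.

\subsection{A convexity argument}
The proofs of the AND case that we know \cite{jon09,nwg10,gna12} share one
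plan. They write down the first derivative conditions at a maximizer, convert
them by Jensen's inequality into bounds on entries of the Hessian, and show that
these bounds violate the second derivative condition. In \cite{gna12} the last
step needs a particular direction of perturbation and an identity between two
quadratic forms in that direction.

We replace all of these steps by one fact: $F$ is convex along an explicit
curve through $p$, whether or not $p$ is a maximizer. The only inequality
needed for this is $\log s\le s-1$. Section~\ref{se:and} contains the whole
proof. Section~\ref{se:bin} and the Appendix, on which that proof does not
depend, recover Theorem~\ref{th:bin} and the XOR theorem of \cite{gna12}.

\section{Necessary conditions: the AND case for arbitrary input alphabets}
\label{se:and}
We view $f$ as a table with rows $u$ and columns $v$, from which letters of
probability zero have been deleted. A row $u_0$ and a column $v_0$ form the
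\emph{cross}
$$\Cc:=\{(u,v): u=u_0\text{ or }v=v_0\}.$$
We call the channel \emph{positive} if $\qmf(y|x)>0$ and $\qmf(z|x)>0$ for all
$x,y,z$.

\begin{theorem}[\cite{gna12}]\label{th:and}
Let the channel be positive and let $T(X)>0$. If $p(u,v|x)$ achieves $T(X)$ and
$X=f(U,V)$, then there are no $x_0,u_0,v_0$ with $f(u_0,v)=f(u,v_0)=x_0$ for
all $u\in\Uc$ and $v\in\Vc$.
\end{theorem}

\begin{remark}
These are the hypotheses used in \cite{gna12}. Positivity is a standing
assumption there. The condition $T(X)>0$, which says only that $I(X;Y)$ and
$I(X;Z)$ are not both zero, is implicit: the proof there ends by treating
$I(U;Y)=I(V;Z)=0$ as a contradiction. It cannot be dropped. If the outputs are
independent of the input, then independent bits with $X=U\wedge V$ are optimal.
\end{remark}

\begin{proof}
Suppose that $f=x_0$ on $\Cc$. Since $T(X)>0$, the input is not constant, so
$|\Uc|,|\Vc|\ge2$. Also $I(U;Y)+I(V;Z)\ge F(p)>0$. We use the expansion
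\begin{equation}\label{eq:F}
F=H(Y)+H(Z)+H(U,V)-H(U,Y)-H(V,Z).
\end{equation}

The paper \cite{gna12} also assumes $p(u,v)>0$, citing the work in
\cite{gea14}. For completeness we recall why this holds on $\Cc$. Moving mass
$\epsilon$ from an occupied cell of $\Cc$ to an empty one would preserve $p(x)$
and raise $H(U,V)$ by $\epsilon\log(1/\epsilon)+O(\epsilon)$. The last two
entropies in \eqref{eq:F} would change by $O(\epsilon)$, because all $p(u,y)$
and $p(v,z)$ are positive. So $F$ would increase.

By Lemma~\ref{le:curve} below, $p$ is now an interior point of a curve on which
$p(x)$ is fixed and $F$ is strictly convex. Hence $p$ is not a maximizer.
\end{proof}

\begin{lemma}\label{le:curve}
Take any channel, and let $X=f(U,V)$ with $|\Uc|,|\Vc|\ge2$. Suppose that
$f=x_0$ and $p(u,v)>0$ on the cross $\Cc$. Put
$$t_-:=\log\P(V\ne v_0|u_0),\quad t_+:=-\log\P(U\ne u_0|v_0),$$
so that $t_-<0<t_+$. There is a continuous family of laws $p_t$,
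$t\in[t_-,t_+]$, all with the same $f$, channel and $p(x)$, such that $p_0=p$
and
\begin{enumerate}
\item $p_{t_+}(u_0)=0$ and $p_{t_-}(v_0)=0$;
\item $t\mapsto F(p_t)$ is convex;
\item it is strictly convex if the channel is positive and $I(U;Y)+I(V;Z)>0$
under $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The curve.} On the cross we have $p(u,v)=\kappa\,a(u)b(v)$, where
$$a(u):=p(u|v_0),\quad b(v):=p(v|u_0),\quad
\kappa:=\frac{p(u_0)p(v_0)}{p(u_0,v_0)}.$$
Set
$$a_t(u):=e^{t}a(u)\ \ (u\ne u_0),\qquad b_t(v):=e^{-t}b(v)\ \ (v\ne v_0),$$
and choose $a_t(u_0)$ and $b_t(v_0)$ so that $a_t$ and $b_t$ each sum to one.
Both are positive for $t_-<t<t_+$, and $a_{t_+}(u_0)=b_{t_-}(v_0)=0$. Define the
product measure
$$r_t(u,v,y,z):=\kappa\,a_t(u)\,b_t(v)\,\qmf(y,z|x_0),$$
and let $p_t(u,v,y,z)$ equal $r_t$ for $(u,v)\in\Cc$ and $p$ for
$(u,v)\notin\Cc$.

Off the cross the factors $e^t$ and $e^{-t}$ cancel, so $r_t$ does not change
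there. Thus
\begin{equation}\label{eq:diff}
p_t-r_t\ \text{ is independent of $t$ and vanishes on $\Cc$.}
\end{equation}
The total mass of $r_t$ is always $\kappa$, so $p_t$ is a probability law. Mass
has moved only among cells mapped to $x_0$, so $p(x)$ is unchanged. Statement 1
is clear.

\smallskip
\emph{Subtracting the product measure.} Let $\eta(s):=s\log s$. For a
nonnegative measure $m$ put
$$G(m):=\sum_{u,y}\eta(m(u,y))+\sum_{v,z}\eta(m(v,z))-\sum_{u,v}\eta(m(u,v)).$$
By \eqref{eq:F}, $F(p_t)=G(p_t)+\text{const}$. Since $r_t$ is a product, the
entropies of $a_t$ and $b_t$ cancel in $G(r_t)$, leaving the constant
$$G(r_t)=\eta(\kappa)-\kappa H(Y|X=x_0)-\kappa H(Z|X=x_0).$$
So $F(p_t)=G(p_t)-G(r_t)+\text{const}$. In this difference the $(u,v)$ terms
cancel on $\Cc$ and are constant off $\Cc$. The $(u_0,y)$ and $(v_0,z)$ terms
cancel as well, by \eqref{eq:diff}. What remains is
\begin{align}
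F(p_t)=\text{const}
&+\sum_{u\ne u_0,\,y}\big[\eta(p_t(u,y))-\eta(r_t(u,y))\big]\nonumber\\
&+\sum_{v\ne v_0,\,z}\big[\eta(p_t(v,z))-\eta(r_t(v,z))\big].\label{eq:sum}
\end{align}

\smallskip
\emph{Each bracket is convex.} For $u\ne u_0$ and $v\ne v_0$,
$$r_t(u,y)=e^t r_0(u,y),\qquad r_t(v,z)=e^{-t}r_0(v,z).$$
By \eqref{eq:diff}, each bracket therefore has the form
$\eta(w+\delta)-\eta(w)$, where $w=ce^{\pm t}$ and $c\ge0$, $\delta$ are
constants. If $c=0$ the bracket is constant. If $c>0$, then $w+\delta>0$ for
$t_-<t<t_+$, because $p_t(u,v)>0$ on $\Cc$. The first derivative of the bracket
is $\pm w\log\frac{w+\delta}{w}$, and the second is
$$w\,(s-1-\log s)\ \ge\ 0,\qquad s:=\frac{w}{w+\delta},$$
with equality only if $\delta=0$. This proves statement 2.

For a positive channel every $c$ is positive. So $F(p_t)$ is strictly convex
unless every $\delta$ is zero. In that case
$p(u,y)=\kappa\,a(u)\qmf(y|x_0)$ and $p(v,z)=\kappa\,b(v)\qmf(z|x_0)$ for all
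$u,y,v,z$, which gives $I(U;Y)=I(V;Z)=0$. This proves statement 3.
\end{proof}

\begin{remark}
The tangent of $p_t$ at $t=0$ is a multiple of the perturbation chosen in
\cite{gna12}, so the direction is due to those authors. The new steps are to
follow a curve instead of the tangent line, and to subtract $G(r_t)$. Together
they make the sign of the second derivative visible without any information
about the first.
\end{remark}

\section{Binary input alphabets}\label{se:bin}
In this section $U,V,X$ take values in $\{0,1\}$ and the channel is arbitrary.

\subsection{The AND case}
The ends of the curve are now the two single-user strategies. This gives
\eqref{eq:bin} with explicit weights that do not depend on the channel.

\begin{corollary}\label{co:and}
Let $X=U\wedge V$ with $p(0,0),p(0,1),p(1,0)>0$. Then
$F(p)\le\theta I(X;Y)+(1-\theta)I(X;Z)$, where
$$\theta=\frac{\log\P(U=1|V=0)}{\log\P(U=1|V=0)+\log\P(V=1|U=0)}.$$
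\end{corollary}

\begin{proof}
Apply Lemma~\ref{le:curve} with $u_0=v_0=x_0=0$. At $t_-$ we have $V=1$ and
$X=U$, so $F=I(X;Y)$. At $t_+$ we have $U=1$ and $X=V$, so $F=I(X;Z)$. Since
$\theta t_-+(1-\theta)t_+=0$, convexity gives the claim.
\end{proof}

\subsection{The XOR case}
Following \cite{gna12}, let $c_{p(u,x)}$ be the least $c\ge0$ such that
$I(U;Y)\le c\,I(X;Y)$ for every channel $p(y|x)$, where $U\to X\to Y$.

\begin{theorem}[{\cite[Theorem 3]{gna12}}]\label{th:xor}
If $U,V$ are binary and $X=U\oplus V$, then $c_{p(u,x)}+c_{p(v,x)}\le1$.
\end{theorem}

The two estimates in the proof are those of \cite{gna12}. They are instances of
the classical total variation bound on contraction coefficients \cite{coh93},
and we derive them by the standard comparison with an erasure channel (see,
e.g., \cite{rag16}).

\begin{proof}
We may assume that $X$ is not constant. Let $\alpha=\P(U=0|X=0)$,
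$\beta=\P(U=0|X=1)$ and $d=|\alpha-\beta|$. Let $E$ equal $X$ with probability
$d$ and be an erasure otherwise, the choice being independent of $(X,Y)$. The
measure $m(u)=\min_x p(u|x)$ has mass $1-d$. So $U$ can be generated from $E$:
draw it from $m(u)/(1-d)$ after an erasure, and from $(p(u|x)-m(u))/d$ when
$E=x$. Hence $I(U;Y)\le I(E;Y)=d\,I(X;Y)$, that is,
$c_{p(u,x)}\le|\alpha-\beta|$.

As $\P(V=0|X=0)=\alpha$ and $\P(V=0|X=1)=1-\beta$, the same argument gives
$c_{p(v,x)}\le|\alpha+\beta-1|$. The two bounds add up to
$\max\{|2\alpha-1|,|2\beta-1|\}\le1$.
\end{proof}

The Appendix deduces Theorem~\ref{th:bin} from these two cases.

\section{Conclusion}
When a row and a column share an input symbol and all their cells have positive
probability, Marton's objective is convex along a curve that empties the row at
one end and the column at the other. This excludes such mappings from the
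maximizers for positive channels with $T(X)>0$, and it settles the AND case of
the binary inequality directly. The cancellation in $G(r_t)$ uses the equal
weights of the three mutual informations. The weighted inequality that
\cite{gna12} considers for the binary skew-symmetric channel is a separate
question and is not treated here.

\appendix[Proof of the binary inequality]
We prove Theorem~\ref{th:bin}. The first two steps are the known reduction of
\cite{goa09} (see also \cite{jon09}), and the list of cases is that of
\cite{nwg10}. The reduction keeps $p(x)$ fixed and does not decrease $F$.

\emph{Making $X$ a function of $(U,V)$.} Let $S=(S_{uv})$ be independent of
$(U,V)$, with $S_{uv}\sim p(x|u,v)$, and realize the input as $X=S_{UV}$.
Replacing $U$ by $(U,S)$ leaves $I(U;V)$ unchanged and does not decrease
$I(U;Y)$. So we may take $X=f(U,V)$.

\emph{Making $U$ and $V$ binary.} Hold $p(v,x|u)$ fixed, and let $p(u)$ range
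over the polytope of laws that give the prescribed $\P(X=0)$. In
$$F=H(Y)-H(Y|U)+H(V|U)-H(V|Z)$$
the first term is constant, the next two are linear in $p(u)$, and $-H(V|Z)$ is
convex. So $F$ is largest at a vertex. The polytope is cut out of the
nonnegative orthant by two linear equations, so a vertex has at most two nonzero
entries. Now do the same for $V$. This does not enlarge the support of $U$, and
$X=f(U,V)$ still holds.

\emph{The remaining mappings.} Up to relabeling the values of $U$, $V$ and $X$,
a map $f:\{0,1\}^2\to\{0,1\}$ depends on at most one argument, or is AND, or is
XOR.
\begin{enumerate}
\item If $X$ is a function of $U$, then $I(V;Z)\le I(V;X)\le I(V;U)$, so
$F\le I(U;Y)\le I(X;Y)$. The case of $V$ is symmetric.
\item If $X=U\wedge V$, then \eqref{eq:bin} follows from
Corollary~\ref{co:and} when all $p(u,v)$ are positive, and by continuity
otherwise.
\item If $X=U\oplus V$, then
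$F\le c_{p(u,x)}I(X;Y)+c_{p(v,x)}I(X;Z)$, and \eqref{eq:bin} follows from
Theorem~\ref{th:xor}. \hfill$\square$
\end{enumerate}

\end{document}
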